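# The Capacity of Interactive Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who wants to redirect a recommender must often do so by skipping content she would otherwise consume. Shirali (2025) defined the *burden of alignment* as the planning horizon at which this sacrifice pays off, and computed it for two items. With two items, one skip says everything the user needs to say. In a diverse population she must also convey which of many things she wants. *How much can a user with a given horizon afford to tell the algorithm?*

We answer this question in the same multi-leader Stackelberg game, with any number of items and with users whose responses may depend on the session so far. Each user has one favorite item and values the rest equally. We show that a horizon of $\tau$ buys $C\tau$ nats, where the *capacity* $C$ is an explicit integral that depends only on the cost of responding. The burden on a typical user is then the surprisal of her interest divided by $C$. With $n$ comparably popular interests, every equilibrium has a sharp transition at horizon $\ln n/C$. Below it, a typical user waits polynomially long to see her favorite. Above it, she waits logarithmically long, and we determine her wait and payoff to first order. Equilibria exist whenever no single type can outbid a whole interest group. A costly signal raises the capacity at any price, but only logarithmically as its price falls.

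## 1 Introduction

To an engagement-maximizing algorithm, the pattern in which a user engages and skips is a message. Sending it is costly, because each skip forfeits a reward and each step postpones the content she wants. **We ask how much information a user can afford to send in this way, and how this limits alignment in a population with many interests.**

**Our setting and model.** We build on the game of Shirali [1]. User types commit to engagement strategies, and a Bayesian algorithm best responds. A deliberate system 2 decides whether to engage, while an impulsive system 1 sets the length of engagement [2]. For two items, [1] shows that a user who cannot sway the first recommendation achieves alignment only if her horizon exceeds $1/(1-\rho)$. Here $\rho$ is the ratio of her lower reward to her higher one. This threshold does not depend on how rare she is.

We make two changes. The catalog can have any size, and users can condition on the history, as the algorithm already does. The timing of skips can then serve as a code. Nobody designs this code. Each type chooses its own behavior, types compete for the cheap patterns, and the algorithm honors a message only when doing so maximizes engagement.

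**Our results.** The equilibria are governed by one constant. When the only responses are to engage and to skip, it is

$$
C=\int_0^\infty \min\Big\{1,\ \frac{\ln\big(1+e^{-k\rho/(1-\rho)}\big)}{k}\Big\}\,dk .
$$

In any equilibrium with horizon $\tau$, at most about $Te^{C\tau}$ different interests are served within $T$ steps (Theorem 4.1). Conversely, a type with population share $\lambda$ can secure the equivalent of being served after about $1+e^{-C\tau}/\lambda$ steps, whatever the other types do (Theorems 5.1 and 5.2). These estimates suppress factors polynomial in $\tau$ and the ratio between the longest and shortest engagements. Neither depends on the algorithm's foresight.

For $n$ comparably popular interests and $\tau\sim\mu\ln n/C$, the bounds give a transition at $\mu=1$ (Corollary 5.3). When $\mu<1$, the typical wait is at least $n^{1-\mu-o(1)}$. When $\mu>1$, it is an explicit multiple of $\ln n$, the same in all equilibria. We also construct equilibria (Theorem 5.4) and compute the effect of costly signaling (Section 6).

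**Additional related work.** Haupt et al. [3] and Cen et al. [4] study users who distort their behavior to influence a recommender. Dong et al. [5] charge the user for a message in proportion to its information content. Here the price of information is derived from forgone rewards and discounting. Our capacity is built from Shannon's capacity for letters of unequal cost [6], and the scale $\ln(1/\lambda)/\tau$ is familiar from reputation bounds [8, 9]. To our knowledge, the constant $C$ and the matching bounds over all equilibria are new. Appendix A gives further comparisons and credits the techniques we borrow.

## 2 Model

A session is an infinite sequence of steps with one user. At each step the algorithm shows an item from a finite set $S$, and the user responds.

### 2.1 Model of users

The user's type $\theta$ is drawn from a finite set $\Theta$ with probabilities $\lambda_\theta>0$. Engaging with item $s$ gives her reward $r_\theta(s)$, and skipping gives her zero. She discounts by $\gamma\in(0,1)$, and her *horizon* is $\tau=1/(1-\gamma)$.

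Each type has a favorite item $s^*_\theta$. We keep the two reward levels of the two-item game:

$$
r_\theta(s^*_\theta)=1,\qquad r_\theta(s)=\rho\in(0,1)\quad\text{for } s\ne s^*_\theta .
$$

A *niche* is the set of all types with a given favorite. We write $n$ for the number of niches and $\Lambda_\theta$ for the population share of the niche containing $\theta$.

The set of responses is $X=\{\text{engage},\text{skip}\}$. In Section 6 the user may also click a button at cost $c>0$, which gives four responses. The results of Sections 4 and 5 cover both cases. We write $0$ for engaging without clicking, and define

$$
\beta_x=\frac{\rho\,\mathbf 1\{x\text{ skips}\}+c\,\mathbf 1\{x\text{ clicks}\}}{1-\rho},\qquad
\beta_{\min}=\min_{x\ne0}\beta_x,\qquad \tau_0=1+\beta_{\min}.
$$

Without the button, $\tau_0=1/(1-\rho)$ is the threshold of [1, Eq. (9)].

### 2.2 Model of the algorithm

When type $\theta$ engages with $s$, the algorithm earns the expected engagement length $1/\alpha_\theta(s)\in(0,\infty)$. A skip earns nothing. The algorithm discounts by $\gamma_{\mathcal A}\in[0,1)$.

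The lengths need not be related to the rewards, so preferences can be arbitrarily inconsistent. We write $\kappa=\alpha_{\max}/\alpha_{\min}$, with the extremes taken over all types and items.

## 3 Strategies and equilibria

### 3.1 Strategies and equilibrium definition

A history $H$ lists the past items and responses. As in [1], it does not record engagement lengths. The algorithm's policy $\pi$ maps histories to items. A *plan* for type $\theta$ gives a distribution $f_\theta(\cdot\mid H,s)$ on $X$ for every history $H$ and current item $s$. The strategies of [1] are plans that ignore $H$.

The types commit to their plans. At every history of positive probability, the algorithm then shows an item that maximizes its expected discounted engagement under its posterior. Ties are broken by an arbitrary deterministic rule.

A profile of plans is an *equilibrium* if no type can raise its value by changing its plan, when the algorithm best responds to the changed profile. This is the equilibrium under algorithmic entry of [1].

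### 3.2 Measuring alignment

Let $V_\theta$ be the expected discounted reward of type $\theta$, net of click costs. Her *surplus* is

$$
v_\theta=\frac{V_\theta/\tau-\rho}{1-\rho}.
$$

Consuming her favorite forever gives surplus $1$, and consuming other items forever gives surplus $0$. Since she can always respond $0$, we have $v_\theta\ge0$ in equilibrium.

We use two measures of time.

- Her *wait* $W_\theta$ is the possibly random number of steps before her favorite is first shown. Each of these steps loses at least $1-\rho$ in undiscounted reward relative to consuming her favorite.
- Her *delay* $D_\theta\in[0,\infty]$ is defined by $v_\theta=\gamma^{D_\theta}$. She is as well off as if she consumed other items for $D_\theta$ steps and her favorite from then on.

If her plan is deterministic, then $W_\theta\le D_\theta$ (Lemma B.1).

**Example 1.** A music service opens with a popular hit. With only two kinds of music, one skip identifies the alternative the listener wants. With a thousand genres, one group might skip the first track, another the second, and another both. Rare tastes are left with patterns that are long or contain many skips.

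## 4 Characterizing equilibria: What the algorithm can serve

A *word* $u\in X^L$ is a sequence of $L$ responses. Its *value* is

$$
\sigma(u)=\gamma^{L}-\frac1\tau\sum_{t=1}^{L}\gamma^{t-1}\beta_{u_t}.
$$

This is the surplus of a user who responds with $u$ to other items and then consumes her favorite forever.

For $\omega>0$, let $k(\omega)$ be the unique positive solution of

$$
\sum_{x\in X}e^{-k(\omega+\beta_x)}=1. \tag{1}
$$

This is Shannon's capacity of a noiseless channel in which letter $x$ costs $\omega+\beta_x$. Intuitively, a user whose continuation surplus is $\omega$ pays $\omega$ for the passage of one step and $\beta_x$ for the response, in units of $1/\tau$. Her continuation surplus rises to $1$ as she completes her word. This suggests the definitions

$$
I(v)=\int_v^1k(\omega)\,d\omega,\qquad C=I(0).
$$

We call $C$ the *capacity*.

Put $\varphi(k)=\ln\sum_xe^{-k\beta_x}$. By (1), $k(\cdot)$ is the inverse of the strictly decreasing function $\varphi(k)/k$. Exchanging the order of integration gives

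$$
I(v)=\int_0^\infty\big(\min\{1,\varphi(k)/k\}-v\big)^+dk\qquad(0\le v\le1). \tag{2}
$$

The capacity is finite because $\varphi$ decays exponentially. For example, $C\approx0.97$ when $\rho=1/2$ and there is no button.

**Theorem 4.1 (Limit on service).** *Every equilibrium has the following properties.*

*(a) For $d\ge0$, at most $(d+1)\,e^{\tau I(\gamma^d)}$ niches contain a type with $D_\theta\le d$.*

*(b) For $T\ge0$ and $\varepsilon\in(0,1)$, at most*

$$
4\big(T+1+\tau\ln(\tau/\varepsilon)\big)\,e^{C\tau}
$$

*niches contain a type with $\Pr(W_\theta\le T)>\varepsilon$.*

All proofs are in Appendix C. There are $|X|^T$ response patterns of length $T$, yet the number of niches served grows at most linearly in $T$. Most long patterns cost more than the favorite is worth.

## 5 Characterizing equilibria: What each user can secure

Counting affordable words does not show that a user can exploit them. Other types may send the same word, and the algorithm may choose items that keep them mixed with her. The next result overcomes both obstacles. A set of words is *prefix-free* if none of them is a proper prefix of another.

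**Theorem 5.1 (Steering with a code).** *Let $\mathcal U$ be a finite prefix-free set of at least $\kappa/\lambda_\theta$ words. Against any plans of the other types, type $\theta$ has a deterministic plan with surplus at least $\min_{u\in\mathcal U}\sigma(u)$.*

She chooses her word one letter at a time, always moving to the branch with the fewest other users per remaining word. At the end she is likely enough that a commitment to engage only with her favorite determines the algorithm's choice. Combining this with Theorem 4.1 gives our main result.

**Theorem 5.2 (Burden of alignment).** *There is a constant $A$, depending only on the costs $(\beta_x)$, such that every equilibrium has the following properties.*

*(a) If $\tau>\tau_0$, every type has finite delay. If $\tau\ge\tau_0+1$, every type has*

$$
D_\theta\le\tau^{A}\Big(1+\frac{\kappa\,e^{-C\tau}}{\lambda_\theta}\Big).
$$

*(b) Let $\varepsilon\in(0,1)$. Every type outside a set of total share at most $\varepsilon$ has, with probability at least $1-\varepsilon$,*

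$$
W_\theta\ge\frac{\varepsilon}{4(1+\ln n)}\cdot\frac{e^{-C\tau}}{\Lambda_\theta}-1-\tau\ln\frac\tau\varepsilon .
$$

Once $\tau$ reaches $\ln(\kappa/\lambda_\theta)/C$, the bound in (a) is polynomial in the horizon. Each unit of horizon short of $\ln(1/\Lambda_\theta)/C$ multiplies the leading term in (b) by $e^C$. The two thresholds agree to first order whenever $\ln(\kappa\Lambda_\theta/\lambda_\theta)$ is small compared with $\ln(1/\Lambda_\theta)$. In this sense,

$$
\text{burden of type }\theta\ \approx\ \frac{\ln(1/\Lambda_\theta)}{C}.
$$

The population average of the right-hand side is the Shannon entropy of the favorite item divided by $C$. Inconsistent preferences add only $\ln\kappa/C$ to the sufficient horizon.

When the niches have comparable sizes, we can say more.

**Corollary 5.3 (Sharp transition).** *Fix the costs $(\beta_x)$ and $\mu>0$. Consider instances with $n\to\infty$, with $\max_\theta\kappa/\lambda_\theta\le n^{1+o(1)}$, and with $\tau\sim\mu\ln n/C$. In any sequence of equilibria, the following holds uniformly over the types outside $o(n)$ niches.*

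*(a) If $\mu<1$, then $v_\theta\to0$ and $D_\theta=n^{1-\mu+o(1)}$. Moreover, $W_\theta\ge n^{1-\mu-o(1)}$ with probability $1-o(1)$.*

*(b) If $\mu>1$, let $v^*\in(0,1)$ solve $I(v^*)=C/\mu$. Then $v_\theta\to v^*$, and*

$$
\frac{W_\theta}{\tau}\to\ln\frac{k(v^*)}{k(1)}\quad\text{in probability}.
$$

Plans may threaten the algorithm or promise it future consumption of tempting items. The corollary shows that neither device changes these asymptotics.

**Existence of equilibria.** Let $m_j=\sum_{\theta\in\text{niche }j}\lambda_\theta/\alpha_\theta(s^*_\theta)$ be the engagement that niche $j$ supplies per step when it consumes its favorite.

**Assumption 1.** *The niches can be numbered so that $\lambda_\theta/\alpha_\theta(s)<m_i$ for all $i<j$, every type $\theta$ in niche $j$, and every item $s$.*

The assumption holds, however inconsistent the preferences are, if each type's share is less than $1/\kappa$ times the share of the smallest niche. One example is $n$ equal niches, each split into $\lfloor\kappa\rfloor+1$ equal types. For fixed $\kappa$, this example also meets the population condition of Corollary 5.3. The assumption likewise holds if every type engages longest with its favorite and the $m_j$ are distinct.

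Call a word an *address* if it is empty or its last letter is not $0$.

**Theorem 5.4 (Explicit equilibria).** *Under Assumption 1, there is an equilibrium in deterministic plans with the following outcome.*

*(a) If $\tau>\tau_0$, niche $j$ sends the $j$-th most valuable address and then consumes its favorite forever.*

*(b) If $\tau\le\tau_0$, all users consume the favorite of niche 1 forever.*

On the path of this equilibrium, the algorithm repeats an item after response $0$ and switches after any other response. The timing of the responses tells it where to switch.

Under Assumption 1 and with $n\ge2$, delays are therefore finite in every equilibrium exactly when $\tau>\tau_0$. The threshold of [1] thus keeps its meaning in any catalog. In a large population, however, delays become short only at the much larger horizon $\ln n/C$.

## 6 Costly signaling raises the capacity

Suppose the user can also click a button at cost $c$, whether or not she engages. The sum over the four responses factors, so

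$$
\varphi(k)=\ln\big(1+e^{-k\rho/(1-\rho)}\big)+\ln\big(1+e^{-kc/(1-\rho)}\big). \tag{3}
$$

Write $C(\rho,c)$ for the capacity with the button and $C(\rho)$ for the capacity without it.

**Corollary 6.1.**

*(a) $C(\rho,c)$ is strictly decreasing in $c$, and it exceeds $C(\rho)$ for every finite $c$.*

*(b) For fixed $\rho$, as $c\to0$, we have $C(\rho,c)=\ln2\cdot\ln(1/c)+O(1)$.*

*(c) As $\rho\to1$, we have $C(\rho)\sim(1-\rho)\ln\frac1{1-\rho}$.*

In [1], a sufficiently expensive button leaves the critical horizon unchanged. Here any button lowers the transition point by the factor $C(\rho)/C(\rho,c)$, because it adds words when the cheap ones are taken. The gain from making it cheaper is slow: for small $c$, the transition is at about $\log_2 n/\ln(1/c)$.

Part (c) covers the case with no button in which other content is nearly as good as the favorite. The transition is then at about $\tau_0\log_{\tau_0}n$, so diversity multiplies the two-item burden by a logarithm.

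## 7 Discussion

A user's horizon acts as a communication budget, and the capacity converts it into nats. Self-interested types use this budget at the best possible exponential rate, even when they face an algorithm with different interests. The capacity also puts different interfaces on a common scale.

The analysis has limitations. The matching bounds use two reward levels and a common horizon, although Theorem 5.1 only needs the other items to give reward at least $\rho$. Responses are observed without noise, and users can commit to long plans. We prove existence only under Assumption 1. For randomized plans, the general upper bound concerns the delay and not the realized wait. Finally, we make no claim about users restricted to history-independent strategies. Finding the capacity when system 1 occasionally overrides a planned skip is a natural next question.

## A Further review of related work

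In coding with unequal letter costs [6, 7], the costs are fixed and a designer assigns the words. Here the cost of time changes along a word, which produces the integral $I$, and the assignment arises in equilibrium.

Gossner, Hernández, and Neyman [10] study teammates who communicate through payoff-relevant actions. Hernández and von Stengel [11] study codes that are equilibria of a coordination game. In our game the senders compete, and the receiver has its own objective.

Reputation results [8, 9] bound what a patient player loses by imitating an exogenous commitment type of small prior probability. Our user also accumulates likelihood until the other side accommodates her. However, all plans in our game are chosen strategically, and we obtain matching bounds in both directions.

Three of our tools are standard. The averaging step in Theorem 5.1 is a weight argument of the kind used by Berlekamp [12]. Lemma B.2(a) is an exponential moment bound. The harmonic sum that converts ranks into shares in Theorem 5.2(b) is familiar from guessing problems [13].

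## B Additional statements

For a word $u$ and a letter $x$, the definition of $\sigma$ gives

$$
\sigma(ux)=\sigma(u)-\frac{\gamma^{|u|}(1+\beta_x)}{\tau},\qquad
\sigma(0^ju)=\gamma^j\sigma(u),\qquad
\sigma(x)=\frac{\tau-1-\beta_x}{\tau}. \tag{4}
$$

In particular, extending a word strictly lowers its value. Also $\sigma(u)\le\gamma^{|u|}\le e^{-|u|/\tau}$, so a word of value at least $v>0$ has length at most $\tau\ln(1/v)$.

Let $U_\theta$ be the word formed by the first $W_\theta$ responses of type $\theta$. We set $\sigma(U_\theta)=0$ when $W_\theta=\infty$.

**Lemma B.1.** *For any plans and any policy, $v_\theta\le\mathbb E\,\sigma(U_\theta)\le\mathbb E\,\gamma^{W_\theta}$.*

Let $N_L(v)$ be the number of words of length $L$ and value at least $v$. Put $k_1=k(1)$, so that $k_1=\varphi(k_1)\le\ln4$. Define

$$
G_v(q)=\int_0^q\big(\min\{1,\varphi(k)/k\}-v\big)\,dk .
$$

**Lemma B.2 (Counting words).**

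*(a) For every real $v$, we have $N_L(v)\le\exp\big(\tau G_v(k_1\gamma^{-L})\big)$. In particular, $N_L(v)\le e^{\tau I(v)}$ for $v\in[0,1]$, and $N_L(-\gamma^L/\tau)\le4e^{C\tau}$.*

*(b) For $v\in(0,1]$, some length $L$ has*

$$
N_L(v)\ge\frac{e^{(\tau-1)I(v)}}{4\,(1+\tau\ln(1/v))}.
$$

## C Deferred proofs

### Proof of Lemma B.1

Let $z_t$ be the net reward at step $t$ minus $\rho$, all divided by $1-\rho$. Then $v_\theta=\mathbb E\sum_t\gamma^{t-1}z_t/\tau$. A response $x$ to an item other than the favorite gives $z_t=-\beta_x$, and $z_t\le1$ always.

If $W_\theta$ is finite, the steps after the first $W_\theta$ contribute at most $\gamma^{W_\theta}$, so the sum is at most $\sigma(U_\theta)$. If $W_\theta=\infty$, the sum is at most $0$. The second inequality follows from $\sigma(u)\le\gamma^{|u|}$. ∎

### Proof of Lemma B.2

**(a)** Put $q_j=k_1\gamma^{-j}$. For $u\in X^L$,

$$
\tau q_L\,\sigma(u)=\tau k_1-\sum_{t=1}^Lq_{L+1-t}\,\beta_{u_t}.
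$$

Therefore

$$
N_L(v)\le\sum_{u\in X^L}e^{\tau q_L(\sigma(u)-v)}
=\exp\Big(\tau k_1-\tau q_Lv+\sum_{j=1}^L\varphi(q_j)\Big).
$$

Since $q_j-q_{j-1}=q_j/\tau$ and $\varphi(k)/k$ is decreasing,

$$
\varphi(q_j)\le\tau\int_{q_{j-1}}^{q_j}\frac{\varphi(k)}k\,dk .
$$

The function $\min\{1,\varphi(k)/k\}$ equals $1$ up to $k_1$ and equals $\varphi(k)/k$ afterward. Hence the exponent is at most $\tau G_v(q_L)$.

For $v\in[0,1]$, equation (2) gives $G_v\le I(v)$. For $v=-\gamma^L/\tau$, we have $\tau G_v(q_L)\le C\tau+k_1$, and $e^{k_1}\le4$.

**(b)** Attach a positive number to each word by

$$
\omega_\emptyset=v,\qquad
\omega_{ux}=\frac{\omega_u+\beta_x/\tau}{\gamma}=\omega_u+\frac{\omega_u+\beta_x}{\tau-1}.
$$

By (4) and induction, $\sigma(u)-v=\gamma^{|u|}(1-\omega_u)$. So $\sigma(u)\ge v$ exactly when $\omega_u\le1$. These words form a finite tree that contains the empty word. Let $Z$ be its number of nodes.

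Define $\Phi(u)=\exp((\tau-1)I(\omega_u))$, where $I(\omega)=\int_\omega^1k$ is negative for $\omega>1$. Because $k(\cdot)$ is decreasing,

$$
(\tau-1)\big(I(\omega_u)-I(\omega_{ux})\big)\le k(\omega_u)\,(\omega_u+\beta_x).
$$

Equation (1) then gives $\sum_x\Phi(ux)\ge\Phi(u)$.

Apply this inequality at every node of the tree. It follows that $\Phi(\emptyset)$ is at most the sum of $\Phi$ over the words outside the tree whose parent is inside it. There are at most $4Z$ such words, and each has $\Phi<1$. Hence $Z\ge e^{(\tau-1)I(v)}/4$. The tree has at most $1+\tau\ln(1/v)$ levels, which proves the claim. ∎

### Proof of Theorem 4.1

The policy is deterministic, so a word of responses determines the whole history and the next item. Say that a niche *owns* a word if that next item is its favorite. Each word has at most one owner. If $W_\theta$ is finite, the niche of $\theta$ owns $U_\theta$.

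**(a)** If $D_\theta\le d$, then Lemma B.1 shows that the niche of $\theta$ owns a word of value at least $\gamma^d$. Such words have length at most $d$. By Lemma B.2(a), there are at most $(d+1)e^{\tau I(\gamma^d)}$ of them.

**(b)** Put $T'=T+\tau\ln(\tau/\varepsilon)$. Call a word $u$ *good* if $|u|\le T'$ and $\sigma(u)\ge-\gamma^{|u|}/\tau$. By Lemma B.2(a), there are at most $4(T'+1)e^{C\tau}$ good words.

Suppose the niche of $\theta$ owns no good word, and put $\eta=\gamma^T/\tau$. There are three cases.

- If $W_\theta\le T$, then $\sigma(U_\theta)<-\gamma^{W_\theta}/\tau\le-\eta$.
- If $T<W_\theta\le T'$, then $\sigma(U_\theta)<0$.
- If $W_\theta>T'$, then $\sigma(U_\theta)\le\gamma^{T'}\le\varepsilon\eta$.

In equilibrium $v_\theta\ge0$, so Lemma B.1 gives

$$
0\le-\eta\Pr(W_\theta\le T)+\varepsilon\eta .
$$

Thus $\Pr(W_\theta\le T)\le\varepsilon$. ∎

### Proof of Theorem 5.1

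For a history $H=(s_1,x_1,\dots,s_t,x_t)$ with prefixes $H_i$, define the weight of the other types by

$$
M(H)=\sum_{\theta'\ne\theta}\lambda_{\theta'}\prod_{i=1}^tf_{\theta'}(x_i\mid H_{i-1},s_i).
$$

This function depends on neither the plan of $\theta$ nor the policy. For every item $s$, we have $\sum_xM(H,s,x)=M(H)$. Let $Q(u)$ be the number of words in $\mathcal U$ that begin with $u$. The plan has two phases.

*First phase.* Suppose the history is $H$, the current item is $s$, and her responses so far form a proper prefix $u$ of a word in $\mathcal U$. Since $\mathcal U$ is prefix-free, $\sum_xQ(ux)=Q(u)$. By averaging, some $x$ with $Q(ux)>0$ satisfies

$$
\frac{M(H,s,x)}{Q(ux)}\le\frac{M(H)}{Q(u)}.
$$

She gives this response. Whatever items are shown, she eventually completes a word $u\in\mathcal U$. At that point $Q(u)=1$, so

$$
M(H)\le\frac{1-\lambda_\theta}{|\mathcal U|}<\frac{\lambda_\theta}{\kappa}.
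$$

*Second phase.* She responds $0$ as long as every item in this phase is $s^*_\theta$. From the first other item onward, she always skips.

Consider a second-phase history at which no other item has yet been shown in this phase. Her unnormalized posterior weight is $\lambda_\theta$, because her plan is deterministic. The weight $M$ of the others is below $\lambda_\theta/\kappa$, because it cannot increase.

With these weights, showing $s^*_\theta$ forever earns the algorithm at least $\lambda_\theta/(\alpha_{\max}(1-\gamma_{\mathcal A}))$. Any continuation that starts with another item earns at most $M/(\alpha_{\min}(1-\gamma_{\mathcal A}))$, which is strictly less. So the algorithm shows $s^*_\theta$ throughout the second phase.

In the notation of the proof of Lemma B.1, she has $z_t\ge-\beta_{u_t}$ in the first phase and $z_t=1$ in the second. Her surplus is therefore at least $\sigma(u)$. ∎

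### Proof of Theorem 5.2

**(a)** An equilibrium plan does at least as well as the plan of Theorem 5.1. Let $x$ be a letter of cost $\beta_{\min}$. If $\tau>\tau_0$, the words $0^jx$ for $j\ge0$ are prefix-free and have positive value by (4). Taking $\lceil\kappa/\lambda_\theta\rceil$ of them gives $v_\theta>0$.

Now let $\tau\ge\tau_0+1$. We first compare $I(1/\tau)$ with $C$. By (2),

$$
C-I(1/\tau)=\int_0^\infty\min\{1/\tau,\varphi(k)/k\}\,dk .
$$

Split the integral at $k=1+(\ln\tau)/\beta_{\min}$. On the upper part, use $\varphi(k)/k\le\varphi(k)\le3e^{-k\beta_{\min}}$. This gives

$$
\tau\big(C-I(1/\tau)\big)\le1+\frac{3+\ln\tau}{\beta_{\min}}. \tag{5}
$$

For each length $L$, consider the words of that length, other than $0^L$, with value at least $1/\tau$. Choose $L$ so that this set $\mathcal B$ is largest. It is nonempty because $\sigma(x)\ge1/\tau$, and so $1\le L\le\tau\ln\tau$. Moreover,

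$$
2|\mathcal B|\ge|\mathcal B|+1\ge\max_{L'}N_{L'}(1/\tau).
$$

Lemma B.2(b), inequality (5), and $\tau\ge2$ now give $|\mathcal B|\ge\tau^{-A'}e^{C\tau}$, where $A'\ge0$ depends only on the costs.

Let $J=\lceil\kappa/(\lambda_\theta|\mathcal B|)\rceil$, and set

$$
\mathcal U=\{0^{jL}u:\ 0\le j<J,\ u\in\mathcal B\}.
$$

Each word of $\mathcal U$ ends with its first nonzero block of length $L$, so $\mathcal U$ is prefix-free. It has at least $\kappa/\lambda_\theta$ words. By (4), each has value at least $\gamma^{(J-1)L}/\tau\ge\gamma^{J\tau\ln\tau}$. Theorem 5.1 gives $D_\theta\le J\tau\ln\tau$, and the claim follows with $A=A'+2$.

**(b)** For niche $j$, let $T_j$ be the least integer $T\ge0$ for which some type in the niche has $\Pr(W_\theta\le T)>\varepsilon$. Set $T_j=\infty$ if there is none. Every type in the niche then has $W_\theta\ge T_j$ with probability at least $1-\varepsilon$.

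Number the niches so that $T_1\le\dots\le T_n$, and let $\Lambda_j$ be their shares. Theorem 4.1(b) gives

$$
j\le4\big(T_j+1+\tau\ln(\tau/\varepsilon)\big)e^{C\tau}.
$$

The niches with $j\Lambda_j<\varepsilon/(1+\ln n)$ have total share at most $\varepsilon$, because $\sum_{j\le n}1/j\le1+\ln n$. Every other niche has $j\ge\varepsilon/((1+\ln n)\Lambda_j)$. Substituting this into the display proves the claim. ∎

### Proof of Corollary 5.3

**(a)** Theorem 5.2(a) gives $D_\theta\le n^{1-\mu+o(1)}$ for every type. For the lower bounds, apply Theorem 4.1 with $d=T=ne^{-C\tau}/\ln n$ and $\varepsilon=1/\ln n$. The number of exceptional niches is $O(n/\ln n)+n^{\mu+o(1)}=o(n)$. Every remaining type has $D_\theta>d$ and $\Pr(W_\theta\le T)\le\varepsilon$. Finally, $v_\theta\le e^{-D_\theta/\tau}\to0$.

**(b)** The function $I$ decreases strictly and continuously from $C$ to $0$ on $[0,1]$. So $v^*$ is well defined, and $\tau I(v^*)\sim\ln n$.

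Fix $v\in(0,v^*)$. By Lemma B.2(b), some length has at least $n^{I(v)/I(v^*)-o(1)}$ words of value at least $v$. These words are prefix-free, and for large $n$ they number more than $\kappa/\lambda_\theta$. Theorem 5.1 gives $v_\theta\ge v$ for every type.

Next fix $v\in(v^*,1)$. By Lemma B.2(a), only $o(n)$ words have value at least $v$. Discard the niches that own them.

Let both choices of $v$ tend to $v^*$ sufficiently slowly. Every remaining type then satisfies

$$
\sigma(U_\theta)\le v^*+o(1)\ \text{ surely},\qquad
\mathbb E\,\sigma(U_\theta)\ge v_\theta\ge v^*-o(1).
$$

Hence $v_\theta\to v^*$. Markov's inequality, applied to the gap between $\sigma(U_\theta)$ and its upper bound, shows that $\sigma(U_\theta)\to v^*$ in probability.

It remains to find the length of $U_\theta$. Put $\ell=\ln(k(v^*)/k_1)$ and fix $\xi>0$. The function $G_{v^*}$ attains its maximum $I(v^*)$ only at $k(v^*)=k_1e^\ell$. By continuity and compactness, there are $v\in[v^*/2,v^*)$ and $\zeta>0$ such that

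$$
G_v(k_1e^y)\le I(v^*)-\zeta\qquad\text{whenever } 0\le y\le\ln(2/v^*)\text{ and }|y-\ell|\ge\xi .
$$

For a word of length $L$, put $y=L\ln(1/\gamma)$. If its value is at least $v$, then $y\le\ln(2/v^*)$. By Lemma B.2(a), the number of such words with $|y-\ell|\ge\xi$ is at most $O(\tau)\,e^{\tau(I(v^*)-\zeta)}=o(n)$. Discard their owners as well.

Every remaining type has $|W_\theta\ln(1/\gamma)-\ell|<\xi$ whenever $\sigma(U_\theta)\ge v$, which happens with probability $1-o(1)$. Since $\tau\ln(1/\gamma)\to1$, letting $\xi\to0$ slowly completes the proof. ∎

### Proof of Theorem 5.4

Number the niches as in Assumption 1, and let $s^{(i)}$ be the favorite of niche $i$.

**(a)** *Construction.* By (4), infinitely many addresses have positive value, and only finitely many exceed any positive level. Let $u^{(1)}=\emptyset,u^{(2)},\dots,u^{(n)}$ be the $n$ most valuable addresses, in nonincreasing order of value.

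Say that a word is *assigned to* $i$ if deleting its trailing zeros leaves $u^{(i)}$. Extending a word lowers its value, so every proper prefix of $u^{(j)}$ is assigned to some $i<j$. Call play *orderly* if at every step so far the preceding responses formed a word assigned to some $i$ and the item shown was $s^{(i)}$.

Each type in niche $j$ responds with the successive letters of $u^{(j)}000\cdots$ as long as play, including the current item, is orderly. Otherwise she skips forever.

*Outcome.* Consider an orderly history whose word is assigned to $i$. All of niche $i$ is consistent with it, so showing $s^{(i)}$ forever earns at least $m_i/(1-\gamma_{\mathcal A})$ in unnormalized terms. Any other item earns zero from then on. Thus play stays orderly, and niche $j$ obtains surplus $\sigma(u^{(j)})>0$.

*Deviations.* Let a type $\theta$ in niche $j$ adopt any other plan. At an orderly history whose word is assigned to $i<j$, showing $s^{(i)}$ forever still earns at least $m_i/(1-\gamma_{\mathcal A})$. After any other item, only $\theta$ can ever engage again, which earns strictly less by Assumption 1. So the algorithm still shows $s^{(i)}$ at all such histories.

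It follows that a finite $U_\theta$ has a prefix, possibly itself, that is not assigned to any $i<j$. Let $u$ be the shortest such prefix. It cannot end in $0$, since deleting that letter would give a shorter one. So $u$ is an address outside $\{u^{(1)},\dots,u^{(j-1)}\}$, and

$$
\sigma(U_\theta)\le\sigma(u)\le\sigma(u^{(j)}).
$$

The bound $\sigma(U_\theta)\le\sigma(u^{(j)})$ also holds when $W_\theta=\infty$. By Lemma B.1, the deviation is not profitable.

**(b)** Let every type respond $0$ as long as only $s^{(1)}$ has been shown, and skip forever otherwise. The algorithm shows $s^{(1)}$ forever, and niche 1 obtains the maximal surplus $1$. The other niches obtain $0$.

If a type outside niche 1 deviates, the comparison in (a) shows that the algorithm keeps showing $s^{(1)}$ until it sees a nonzero response. A finite $U_\theta$ therefore has a prefix $0^jx$ with $x\ne0$. By (4),

$$
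\sigma(U_\theta)\le\gamma^j(\tau-\tau_0)/\tau\le0 .
$$

Lemma B.1 again rules out a gain. ∎

### Proof of Corollary 6.1

**(a)** The second term of (3) is positive and strictly decreasing in $c$. For $v=0$, the integrand in (2) is nondecreasing in $\varphi$, and it equals $\varphi(k)/k$ for $k\ge\ln4$. Both claims follow.

**(b)** The range $k\le\ln4$ and the first term of (3) contribute $O(1)$. Substituting $z=kc/(1-\rho)$ in what remains gives

$$
\int_{c\ln4/(1-\rho)}^\infty\frac{\ln(1+e^{-z})}{z}\,dz=\ln2\cdot\ln(1/c)+O(1),
$$

because $\ln(1+e^{-z})=\ln2+O(z)$ near zero.

**(c)** Put $\beta=\rho/(1-\rho)$ and $z_1=\beta k_1$. Then

$$
C(\rho)=\frac{z_1}{\beta}+\int_{z_1}^\infty\frac{\ln(1+e^{-z})}{z}\,dz,\qquad z_1=\beta\ln(1+e^{-z_1}).
$$

As $\beta\to\infty$, the second equation gives $z_1\to\infty$ and $z_1e^{z_1}\sim\beta$, so $z_1\sim\ln\beta$. The integral is at most $e^{-z_1}/z_1\sim1/\beta$. Hence $C(\rho)\sim(\ln\beta)/\beta$, which is the claim. ∎
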